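# Online Poisson MCMC: Optimal Query Complexity for Sampling a Stream of Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference on a data stream calls for a fresh posterior sample after each of $T$ observations. Lee, Mangoubi and Vishnoi (2019) showed that samples with error $\epsilon$ cost $\mathrm{poly}(1/\epsilon,\log T)$ gradient queries per round if the losses are convex and smooth, the posterior concentrates, and its mode drifts slowly. We determine the optimal cost under these assumptions, and the price of removing smoothness, concentration or slow drift. With all three, polylogarithmically many queries in $T/\epsilon$ suffice. For Lipschitz losses, the optimal amortized cost is $\min\{1/\epsilon,T^{1/3}\}$ without slow drift, $\sqrt T$ without smoothness, and $T$ without concentration. Upper and lower bounds agree up to factors polynomial in the dimension, the regularity constants and $\log(T/\epsilon)$. Our samplers combine exact Poisson minibatch moves with an inexpensive summary of past data.

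## 1 Introduction

Posterior distributions are a natural way to keep track of uncertainty while data accumulate. Thompson sampling, sequential monitoring and streaming prediction all draw from a posterior that changes with every observation. Formally, convex losses $f_1,f_2,\dots,f_T$ arrive one at a time, and in round $t$ we must sample from

$$\pi_t\propto e^{-F_t},\qquad F_t=f_0+f_1+\dots+f_t,$$

where $f_0$ encodes the prior. Each sample should be nearly independent of the earlier ones. A standard Markov chain Monte Carlo (MCMC) method reads all $t$ losses in every step, so its total cost is quadratic in $T$.

Lee, Mangoubi and Vishnoi (2019) formulated this *online sampling* problem and reduced the cost per round to a polynomial in $\log T$. Their result leaves several questions open. The cost is polynomial in $1/\epsilon$, so the saving disappears at $\epsilon\approx1/T$, the accuracy at which errors can be summed over the stream. The mode may move by only $O(t^{-1/2})$ between rounds $t$ and $2t$, which excludes a shift in the data distribution. The losses must be smooth, which excludes quantile and hinge losses. To our knowledge, it was not known whether any of these restrictions is necessary.

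We answer these questions with a sampler, *Online Poisson MCMC* (OP-MCMC), and matching lower bounds. The table gives the number of queries per round. An entry $T$ in the middle column is the cost of rerunning an offline sampler.

| Assumptions | Previous bound | This paper |
|---|---|---|
| Concentration, smoothness, slow drift | $\mathrm{poly}(1/\epsilon)$ | $\tilde O(1)$ |
| Concentration, smoothness, Lipschitz losses | $T$ | $\tilde\Theta(\min\{1/\epsilon,T^{1/3}\})$ |
| Concentration, Lipschitz losses, with or without slow drift | $T$ | $\tilde\Theta(\sqrt T)$ |
| Bounded variance, smoothness, Lipschitz losses, slow drift | $T$ | $\tilde\Theta(T)$ |

Our contributions are the following.

- Under the assumptions and the gradient oracle of Lee et al. (2019), we improve the dependence on $1/\epsilon$ from polynomial to polylogarithmic (Theorem 1).
- For Lipschitz losses, we remove the drift assumption (Theorem 2) and then smoothness as well (Theorem 3). In particular, at constant accuracy, smooth losses need no drift assumption for polylogarithmic cost.
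- We prove that these rates are optimal, and that without concentration the linear cost cannot be avoided (Theorems 4 and 5). The lower bounds allow unlimited memory and computation.

## 2 Related Work

Three lines of research are closest to ours.

**Online Sampling.** Narayanan and Rakhlin (2017) track a changing log-concave distribution with a random walk whose steps evaluate the whole potential. Lee et al. (2019) use Langevin dynamics with a table of stored gradients, as in SAGA (Defazio et al., 2014). We reuse their table. Our second gradient estimator is the recursive one of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018).

**Exact and High-Accuracy Minibatch Sampling.** Zhang and De Sa (2019) introduced Poisson auxiliary variables for minibatch Gibbs sampling, and Zhang, Cooper and De Sa (2020) developed them for Metropolis-Hastings (MH). Our Gibbs kernel uses their augmentation. We add a mixing bound that depends only on a sum of squared residuals at typical points, which is what yields $\sqrt T$ for non-smooth losses. Control variates for exact subsampling appear in Bierkens et al. (2019) and Cornish et al. (2019).

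High-accuracy guarantees for a single target are given by Lee, Shen and Tian (2021), Gopi et al. (2022) and Chen et al. (2026). The last of these works with stochastic gradients. Our MH kernel plays the same role and uses the classical Poisson coin (Beskos et al., 2006). We do not claim that high accuracy from minibatches is new. Our subject is the optimal cost of a whole sequence of targets.

**Lower Bounds for Subsampling.** Zhang et al. (2020) bound the batch size of stateless exact MH methods, Johndrow et al. (2020) study subsampling chains, and Chatterji et al. (2022) study stochastic gradient oracles. These results concern one fixed target, whereas an online sampler can spread its work over many rounds. Our proof of Theorem 5 combines random facets, as in Nazarov (2003), with a radial wall of the kind used by Nemirovski (1994).

## 3 Preliminaries

We first fix the model and then collect the tools used in the proofs.

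### 3.1 Online Sampling

All functions $f_0,\dots,f_T:\mathbb R^d\to\mathbb R$ are convex, and $\nabla f_0$ is $L$-Lipschitz. In round $t$ the sampler makes queries and outputs a point $X_t$. A *query* names an index $s\le t$ and a point $x$, and returns $f_s(x)$ and a subgradient $\nabla f_s(x)$. A *gradient query* returns only the latter.

**Definition 1.** A sampler is *$\epsilon$-accurate* on a sequence of losses if, for every $t\le T$,
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_t\mid X_1,\dots,X_{t-1}),\,\pi_t\big)\le\epsilon .$$
Its *cost* is the expected total number of queries divided by $T$.

This formalizes the requirement that samples be accurate and nearly independent. By a hybrid argument, it places the joint law of the outputs within $T\epsilon$ of $\pi_1\otimes\dots\otimes\pi_T$.

Let $\mu_t$ be the mean of $\pi_t$. We always assume a known bound $\|\mu_t\|\le R_0$. Each theorem uses some of the following conditions.

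**Assumption 1 (Concentration).** $\mathbb E_{\pi_t}\|X-\mu_t\|^2\le1/t$ for all $t\ge1$.

**Assumption 2 (Smoothness).** Every $\nabla f_t$ is $L$-Lipschitz.

**Assumption 3 (Slow drift).** $\|\mu_t-\mu_u\|\le D/\sqrt u$ whenever $1\le u\le t\le2u$.

**Assumption 4 (Lipschitz losses).** Every $f_t$ with $t\ge1$ is $G$-Lipschitz.

A variance bound $\sigma^2/t$ reduces to Assumption 1 by rescaling. Lee et al. (2019) state concentration and drift in terms of the mode. Their conditions imply Assumptions 1–3 after a change of constants.

We take $L,G,D,R_0\ge1$ and $\epsilon\le1/2$. The notation $\tilde O$ hides factors polynomial in $d$, in $\log(T/\epsilon)$, and in the constants that are assumed. The letters $c,C$ denote absolute constants.

### 3.2 Log-Concave Distributions

**Lemma 1.** Let $X\sim\pi\propto e^{-F}$, where $F:\mathbb R^d\to\mathbb R$ is convex. Let $\mu=\mathbb EX$, and suppose $\mathbb E\|X-\mu\|^2\le\sigma^2$.

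1. $\Pr(\|X-\mu\|>u\sigma)\le e^{1-u}$.
2. $\Pr(F(X)\ge\min F+u)\le2^de^{-u/2}$.
3. Let $\pi'\propto\pi e^{-\psi}$, where $\psi$ is $\Lambda$-Lipschitz and $\Lambda\sigma\le1/4$. Then $\mathrm{TV}(\pi,\pi')\le C\Lambda\sigma$, the two means differ by at most $C\Lambda\sigma^2$, and $\pi'(A)\le C\sqrt{\pi(A)}$ for every event $A$.

The proof is in Appendix A. We also use three published results. In each, $K$ is a Euclidean ball of radius $R$ and $V$ is convex on $K$.

**Fact 1** (Mathé and Novak, 2007; Lovász and Simonovits, 1993). Let $V$ be $\Lambda$-Lipschitz and $h=\min\{R/\sqrt{d+1},1/\Lambda\}$. The Metropolis chain for $e^{-V}\mathbf 1_K$, with proposals uniform in a ball of radius $h$, has conductance at least $ch/(R\sqrt{d+1})$. A lazy reversible chain with conductance $\varphi$, whose initial law is at most $M$ times the stationary law, has total variation error at most $\sqrt M(1-\varphi^2/2)^k$ after $k$ steps.

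**Fact 2** (Lovász and Vempala, 2006). If $\sup_KV-\inf_KV\le M$, one can sample from $e^{-V}\mathbf 1_K$ with total variation error $\delta$ using $\mathrm{poly}(d,\log(2+M),\log(1/\delta))$ evaluations of $V$.

**Fact 3** (ellipsoid method; see Nemirovski et al., 2010). If $V$ is $\Lambda$-Lipschitz, a deterministic algorithm evaluates $V$ and a subgradient at $O(d^2\log(2+\Lambda R))$ points of $K$. The best of these points has value at most $\min_KV+1$.

## 4 OP-MCMC: Online Sampling with Exact Minibatch Moves

Put $\zeta=\epsilon/(10T)$ and $\iota=C_0\log(1/\zeta)$, where $C_0$ is a large absolute constant. A point $x$ is *typical* for round $t$ if $\|x-\mu_t\|\le\iota/\sqrt t$. A ball *covers* round $t$ if it contains every typical point and has radius $\tilde O(t^{-1/2})$.

In each round, OP-MCMC runs a Markov chain in a ball around a recent output. Past data are summarized by control variates $v_1,\dots,v_t\in\mathbb R^d$ and a vector $g$ that equals or approximates their sum.

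> **Algorithm 1: OP-MCMC, round $t$**
>
> 1. Update $v_1,\dots,v_t$, $g$ and a ball $K$ of radius $R$, as described below.
> 2. Output `PoissonMH` for smooth losses and `PoissonGibbs` otherwise.
>
> **Function `PoissonMH`**, with parameters $\Lambda,k$
>
> Draw $x$ uniformly from $K$. Set $h=\min\{R/\sqrt{d+1},1/\Lambda\}$. Repeat $k$ times and return $x$:
> 1. With probability $1/2$, stay. Otherwise draw $x'$ uniformly within distance $h$ of $x$, and stay if $x'\notin K$.
> 2. Run a $\mathrm{Poisson}(1)$ number of independent trials. A trial draws $s$ uniformly from $[t]$ and $y$ uniformly from the segment $[x,x']$, and forms
> $$W=\nabla f_0(y)+g+t\,(\nabla f_s(y)-v_s).$$
> It vetoes with probability $(1+\langle W,x'-x\rangle)/2$.
> 3. Move to $x'$ if no trial vetoes.
>
> **Function `PoissonGibbs`**, with parameters $z\in K$ and $\lambda$
>
> Let $\phi_s(x)=f_s(x)-f_s(z)-\langle v_s,x-z\rangle$. Start at $x=z$. Repeat $\lceil\iota\rceil$ times and return $x$:
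> 1. Draw a $\mathrm{Poisson}(2t\lambda)$ number of uniform indices from $[t]$. Keep each drawn index $s$ with probability $(\lambda-\phi_s(x))/(2\lambda)$. Call the resulting multiset $S$.
> 2. Using Fact 2, redraw $x$ from the density on $K$ proportional to
> $$e^{-f_0(x)-\langle g,x\rangle}\prod_{s\in S}(\lambda-\phi_s(x)).$$

A call that exceeds the query budget in its lemma below, or meets an undefined operation, returns the center of $K$. The query bounds therefore hold on every run. The design has four parts.

**Exact Moves for Smooth Losses.** The veto rule satisfies detailed balance exactly. Poor control variates make the chain slower, but the only source of bias inside $K$ is the error $\eta=g-\sum_{s\le t}v_s$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and $K$ covers round $t$. Let $v_s=\nabla f_s(a_s)$, where each $a_s$ is within distance $r$ of the center of $K$, and let $\|\eta\|\le\sqrt t/4$. For suitable $\Lambda$ and $k$, `PoissonMH` makes $\tilde O(1+tr^2)$ gradient queries. Its output is typical with probability at least $1-\zeta$, and its law is within $\zeta+C\|\eta\|/\sqrt t$ of $\pi_t$.

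**A Table of Stale Gradients.** The first summary keeps the indices in a queue. In round $t$, we append $t$ with $v_t=\nabla f_t(X_{t-1})$, where $X_0=0$. We then recompute the first $b$ gradients in the queue at $X_{t-1}$ (all of them if $t<b$) and move those indices to the back. The sum $g$ is maintained exactly, so $\eta=0$. Under arbitrary drift, the stored gradients come from points at distance about $1/b$. A round then costs about $b+t/b^2$, which explains the exponent $1/3$.

**A Tracked Gradient.** The second summary accepts a small bias. After an initial $t_0$ rounds, divide time into blocks that start at
$$\tau_1=t_0+1,\qquad\tau_{j+1}=\tau_j+\lceil\sqrt{\tau_j}\,\rceil. \tag{1}$$
Block $j$ uses the anchor $a_j=X_{\tau_j-1}$ and the control variates $v_s=\nabla f_s(a_j)$, queried on demand. At the start of the block we draw $n_j=b\lceil\sqrt{\tau_j}\,\rceil$ independent uniform indices $s_i\in[\tau_j-1]$ and set
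$$g\leftarrow g+\frac{\tau_j-1}{n_j}\sum_{i=1}^{n_j}\big(\nabla f_{s_i}(a_j)-\nabla f_{s_i}(a_{j-1})\big). \tag{2}$$
If $j=1$, or if $\tau_j$ is at least $1+1/b$ times the time of the last reset, we instead *reset* $g$ to $\sum_{1\le s<\tau_j}\nabla f_s(a_j)$. In every round $t$ of the block we add $\nabla f_t(a_j)$ to $g$.

**Non-Smooth Losses.** Without smoothness, a single residual $\phi_s$ can have size $t^{-1/2}$. With the right control variates, however, convexity makes $\sum_s|\phi_s|=\tilde O(1)$ at most points. Then $\sum_s\phi_s^2=\tilde O(t^{-1/2})$, and the next lemma gives minibatches of size $\tilde O(\sqrt t)$.

**Lemma 3.** Suppose Assumptions 1 and 4 hold and $K$ covers round $t$. Let $\|v_s\|\le G$, $\eta=0$ and $\lambda=\tilde O(1)$. Suppose that $|\phi_s|\le\lambda/2$ on $K$ for all $s$, and that
$$\pi_t\Big\{x\in K:\sum_s\phi_s(x)^2>\lambda/16\Big\}\le e^{-\iota}.$$
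Then `PoissonGibbs` makes $\tilde O(1+t\lambda)$ queries. Its output is typical with probability at least $1-\zeta$, and its law is within $\zeta$ of $\pi_t$.

We obtain these control variates once per block, from a dual certificate for minimizing the current potential (Appendix E).

## 5 Theoretical Analysis of Accuracy and Query Complexity

### 5.1 Upper Bounds

We begin with the setting of Lee et al. (2019).

**Theorem 1 (Slow Drift).** Under Assumptions 1, 2 and 3, OP-MCMC is $\epsilon$-accurate and makes $\tilde O(1)$ gradient queries in every round.

Taking $\epsilon=\delta/T$ puts the entire output sequence within $\delta$ of independent exact samples, at a cost that is still polylogarithmic in $T/\delta$. The next result lets the posterior travel a constant distance between rounds $t$ and $2t$, which is about $\sqrt t$ times its width.

**Theorem 2 (Arbitrary Drift).** Under Assumptions 1, 2 and 4, OP-MCMC is $\epsilon$-accurate with cost $\tilde O(\min\{1/\epsilon,T^{1/3}\})$, using only gradient queries.

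Both theorems are proved in Appendix D. Function values let us drop smoothness too.

**Theorem 3 (Non-Smooth Losses).** Under Assumptions 1 and 4, OP-MCMC is $\epsilon$-accurate with cost $\tilde O(\sqrt T)$.

The proof is in Appendix E.

### 5.2 Lower Bounds

In this subsection, $\epsilon\le\epsilon_0$ and $T\ge T_0$ for absolute constants $\epsilon_0>0$ and $T_0$. Each statement concerns an arbitrary randomized sampler that is $\epsilon$-accurate on a class of sequences, and bounds its worst-case cost over that class. Both values and gradients may be queried.

**Theorem 4 (Price of Drift).** Let $d=1$, and let $L,G,R_0$ be sufficiently large absolute constants. Under Assumptions 1, 2 and 4, the cost is $\Omega(\min\{1/\epsilon,T^{1/3}\})$.

The proof, in Appendix F, steers the posterior through $J$ locations. Many nearly independent samples at one location reveal the posterior's position so precisely that the sampler must have read a constant fraction of the data there. Together with Theorem 2, this shows that higher accuracy costs more until $\epsilon\approx T^{-1/3}$, and is essentially free beyond that point.

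**Theorem 5 (Price of Smoothness and Concentration).** Let $d=\lceil50\log T\rceil$ and $G=96d^3$. The following bounds hold even when $\mu_t=0$ for all $t$.

1. Under Assumptions 1, 3 and 4, the cost is $\Omega(\sqrt T)$.
2. Under Assumptions 2, 3 and 4 with $L=8d^5$, and with $\mathbb E_{\pi_t}\|X\|^2\le4$ for all $t$, the cost is $\Omega(T)$.

The proof is in Appendix G. All parameters here are polylogarithmic in $T$. Hence part 1 matches Theorem 3, and part 2 matches the full-batch sampler of Fact 2, up to polylogarithmic factors. Each of Assumptions 1–3 is therefore needed in Theorem 1.

## 6 Conclusions and Future Work

We determined how the query complexity of online log-concave sampling depends on the horizon and the accuracy. Exact minibatch moves make high accuracy cheap for smooth, concentrated, slowly moving posteriors. Removing slow drift, smoothness or concentration raises the high-accuracy cost to $T^{1/3}$, $T^{1/2}$ or $T$, respectively.

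We did not optimize the polynomial dependence on the dimension and the regularity constants. Theorem 5 needs logarithmic dimension, so the corresponding exponents in fixed dimension remain open. Our lower bounds also use near-independence, and a sampler that only needs correct marginals may be cheaper.

## A Proof of Lemma 1

Part 1 is Lemma 5.17 of Lovász and Vempala (2007).

For part 2, translate so that $\min F=F(0)=0$. Convexity gives $F(x)/2\ge F(x/2)$, so $\int e^{-F/2}\le2^d\int e^{-F}$. Thus $\mathbb Ee^{F(X)/2}\le2^d$, and Markov's inequality applies.

For part 3, take $\psi(\mu)=0$ and put $U=\|X-\mu\|/\sigma$. Then $|\psi(X)|\le\Lambda\sigma U\le U/4$, and Jensen's inequality gives $\mathbb Ee^{-\psi}\ge e^{-1/4}$. By part 1,
$$\chi^2(\pi'\|\pi)\le e^{1/2}\,\mathbb E(e^{-\psi}-1)^2\le e^{1/2}\Lambda^2\sigma^2\,\mathbb E[U^2e^{U/2}]\le C\Lambda^2\sigma^2 .$$
All three claims follow from the Cauchy–Schwarz inequality. ∎

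We also record a gradient bound. Integration by parts gives $\mathbb E_{\pi_t}\nabla F_t=0$, so $\|\nabla F_t(x)\|\le\mathbb E_{\pi_t}\|\nabla F_t(x)-\nabla F_t(X)\|$. If a ball $K$ of radius $R$ covers round $t$, then for $x\in K$,
$$\|\nabla F_t(x)\|\le\begin{cases}(t+1)L(2R+t^{-1/2})=\tilde O(\sqrt t)&\text{under Assumption 2},\\ 2tG+L(2R+t^{-1/2})=\tilde O(t)&\text{under Assumption 4}.\end{cases}\tag{3}$$

## B Proof of Lemma 2

Let $V(x)=F_t(x)+\langle\eta,x\rangle$ and $\pi'\propto e^{-V}$. Let $\nu$ be $\pi'$ conditioned on $K$.

**Stationarity.** Given $y$, the vector $W$ has mean $\nabla V(y)$. Smoothness gives $\|\nabla f_s(y)-v_s\|\le L(r+R)$, so $\|W-\nabla V(y)\|\le2tL(r+R)$. By (3), there is a known $\Lambda=\tilde O(\sqrt t+tr)$ with $\|W\|\le\Lambda$. In particular, $V$ is $\Lambda$-Lipschitz on $K$, and all veto probabilities lie in $[0,1]$.

Put $\Delta=V(x')-V(x)\in[-1,1]$. Averaging over $s$ and $y$, one trial vetoes with probability $(1+\Delta)/2$. The number of vetoes is Poisson with this mean, so the acceptance probability is $e^{-(1+\Delta)/2}\ge1/e$. The product
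$$e^{-V(x)}e^{-(1+\Delta)/2}=e^{-(1+V(x)+V(x'))/2}$$
is symmetric in $x$ and $x'$. Hence the chain is reversible with respect to $\nu$.

**Mixing.** The chain is lazy, and its conductance is at least $1/(2e)$ times that of the Metropolis chain in Fact 1. By (3), $V$ varies by $\tilde O(1)$ on $K$, so the uniform law is at most $e^{\tilde O(1)}\nu$. By Fact 1,
$$k=\tilde O(R^2/h^2)=\tilde O(1+tr^2)$$
steps give error $\zeta/4$. The total number of trials is dominated by $\mathrm{Poisson}(k)$, so it exceeds $2k+\iota$ with probability at most $e^{-\iota}\le\zeta/4$. We cap it there. Each trial makes at most three gradient queries.

**Conclusion.** By parts 1 and 3 of Lemma 1, atypical points have $\pi'$-mass at most $Ce^{-\iota/2}\le\zeta/4$. Thus $\mathrm{TV}(\nu,\pi')\le\zeta/4$, and the output law is within $3\zeta/4$ of $\pi'$. This proves the typicality claim. Finally, $\mathrm{TV}(\pi',\pi_t)\le C\|\eta\|/\sqrt t$ by part 3. ∎

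## C Proof of Lemma 3

Let $\nu$ be $\pi_t$ conditioned on $K$. Define
$$\mathcal G=\Big\{x\in K:\sum_s\phi_s(x)^2\le\lambda/16\Big\},\qquad\delta=2e^{-\iota/2},\qquad k=\lceil\iota\rceil .$$
Then $z\in\mathcal G$ and $\nu(\mathcal G^c)\le\pi_t(\mathcal G^c)\le e^{1-\iota}+e^{-\iota}\le\delta^2$. We first analyze the kernel $P$ in which the redraw is exact.

**Stationarity.** Given $x$, the multiplicities $N_s$ of the indices in $S$ are independent $\mathrm{Poisson}(\lambda-\phi_s(x))$ variables. Call their joint law $Q_x$. Since $\eta=0$, on $K$ we have
$$\nu(x)\propto\exp\Big(-f_0(x)-\langle g,x\rangle-\sum_s\phi_s(x)\Big).$$
The Poisson normalizers cancel the last sum. As a function of $x$, therefore,
$$\nu(x)Q_x(N)\propto e^{-f_0(x)-\langle g,x\rangle}\prod_s(\lambda-\phi_s(x))^{N_s}.$$
So $P$ is a two-block Gibbs sampler with stationary law $\nu$.

**Mixing.** For $x,y\in\mathcal G$, the formula for the $\chi^2$ divergence between Poisson laws gives
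$$1+\chi^2(Q_x\|Q_y)=\exp\Big(\sum_s\frac{(\phi_s(x)-\phi_s(y))^2}{\lambda-\phi_s(y)}\Big)\le\exp\Big(\frac{\lambda/4}{\lambda/2}\Big)<2 .$$
This has two consequences. First, $\mathrm{TV}(P(x,\cdot),P(y,\cdot))\le\mathrm{TV}(Q_x,Q_y)\le1/2$. Second, $P(x,A)=\mathbb E_{Q_x}\nu(A\mid N)$, so Cauchy–Schwarz gives $P(x,A)^2\le2P(y,A)$. Averaging over $y\sim\nu(\cdot\mid\mathcal G)$ and using stationarity,
$$P(x,A)^2\le2\nu(A)/\nu(\mathcal G)\le4\nu(A).$$
In particular, $P(x,\mathcal G^c)\le2\delta$ for every $x\in\mathcal G$.

Couple the chain started at $z$ with a stationary chain, maximally at each step. The probability that either is outside $\mathcal G$ at one of the times $0,\dots,k-1$ is at most $3k\delta$. While both are in $\mathcal G$, they meet with probability at least $1/2$ per step. Hence $\mathrm{TV}(P^k(z,\cdot),\nu)\le2^{-k}+3k\delta$.

**Implementation.** A step draws more than $B=4t\lambda+\iota$ indices with probability at most $e^{-\iota}$, and we cap it there. Each function $\lambda-\phi_s$ is positive and concave on $K$, so the redraw density is log-concave. Its logarithm varies by $\tilde O(t)$ on $K$, by (3) and because each factor lies in $[\lambda/2,3\lambda/2]$. One evaluation takes $O(B)$ queries. Fact 2 therefore performs a redraw with error $\delta$ using $\tilde O(B)$ queries.

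The total error relative to $\pi_t$ is at most $2^{-k}+4k\delta+ke^{-\iota}+\delta^2$, which is at most $\zeta/2$ for large $C_0$. Atypical points have $\pi_t$-mass at most $e^{1-\iota}\le\zeta/2$. ∎

## D Proof of Theorems 1 and 2

**Initial rounds.** Let $t_0=\lceil32G^2\rceil$, taking $G=1$ in Theorem 1. For $t\le t_0$, the ball of radius $R_0+\iota$ around the origin covers round $t$. In these rounds we apply Lemma 2 with $a_s=0$ and $\eta=0$, at cost $\tilde O(1)$. The table, when used, is also maintained from round 1.

**Movement of the posterior.** Under Assumption 4, part 3 of Lemma 1 gives $\|\mu_{u+1}-\mu_u\|\le CG/u$ for $u\ge16G^2$. So if $t>t_0$, $t/2\le u\le t$ and $X_u$ is typical for round $u$, then
$$\|X_u-\mu_t\|\le\begin{cases}C(\iota+D)/\sqrt t&\text{under Assumption 3},\\ C\iota/\sqrt t+CG(t-u)/t&\text{under Assumption 4}.\end{cases}\tag{4}$$
For $t>t_0$, center $K$ at $X_{t-1}$ and give it radius $C_1(\iota+D)/\sqrt t$ or $C_1(\iota+G)/\sqrt t$, respectively. For a large constant $C_1$, it covers round $t$ whenever $X_{t-1}$ is typical.

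**Accounting for failures.** Let $E_t$ be the event that all outputs before round $t$ are typical, and that $\|\eta\|\le c_0\epsilon\sqrt u$ in every round $u\le t$. Here $c_0\le1/4$ is small enough that the bias term in Lemma 2 is at most $\epsilon/2$. We check two things below:

- On $E_t$, the hypotheses of Lemma 2 hold.
- In any given round, the probability that the bound on $\eta$ fails while all earlier outputs are typical is at most $\zeta$.

Considering the first failure then gives $\Pr(E_t^c)\le2T\zeta$. On $E_t$, the law of $X_t$ given the sampler's entire history is within $\zeta+\epsilon/2$ of $\pi_t$. By convexity of total variation, the error in Definition 1 is at most $2T\zeta+\zeta+\epsilon/2\le\epsilon$.

**The table.** Here $\eta=0$. Let $b\ge4$. An index sent to the back of the queue in round $\tau$ has fewer than $\tau$ indices ahead of it. If it has not been refreshed again by round $t$, then $b(t-\tau)<\tau$. So in round $t>t_0$, every stored gradient was computed at some $X_u$ with $t-u\le1+t/b\le t/2$.

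Under Assumption 3, take $b=4$. By (4), Lemma 2 applies on $E_t$ with $r=\tilde O(t^{-1/2})$. Every round costs $\tilde O(1)$, which proves Theorem 1.

Under Assumption 4, (4) gives $r=\tilde O(t^{-1/2}+1/b)$, and a round costs $\tilde O(b+t/b^2)$. The choice $b=\lceil4T^{1/3}\rceil$ gives cost $\tilde O(T^{1/3})$.

**The tracked gradient.** By (1) and (4), on $E_t$ the current anchor is within $\tilde O(t^{-1/2})$ of $X_{t-1}$. So each call to `PoissonMH` costs $\tilde O(1)$. Reset times grow by factors of at least $1+1/b$, so resets take at most $(b+1)T$ queries in total. The updates (2) take $2\sum_jn_j=O(bT)$ queries.

It remains to bound $\eta$. The schedule of blocks and resets is deterministic. Fix $t$, and let $\tau$ be the last reset time up to $t$. Since then, at most $\sqrt\tau/b$ updates (2) have occurred, all at times below $2\tau$. If all earlier outputs are typical, then (4) gives $\|a_j-a_{j-1}\|\le\kappa/\sqrt\tau$ for each of these updates, where $\kappa=C(\iota+G)$.

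The error $\eta$ is the sum of the centered terms in those updates. For the analysis, replace the terms of update $j$ by zero if $\|a_j-a_{j-1}\|>\kappa/\sqrt\tau$. This condition is known before the indices are drawn, so the modified sum is a martingale. It equals $\eta$ when all earlier outputs are typical.

Update $j$ contributes $n_j$ increments, each of norm at most $4L\kappa\sqrt\tau/n_j$. The squares of these bounds sum to at most
$$\frac{\sqrt\tau}{b}\cdot\frac{16L^2\kappa^2\tau}{b\sqrt\tau}=\frac{16L^2\kappa^2\tau}{b^2}.$$
By Azuma's inequality in each coordinate, with probability at least $1-\zeta$ the modified sum has norm at most
$$\frac{4L\kappa\sqrt{2d\,\tau\log(2d/\zeta)}}{b}.$$
For a suitable $b=\tilde O(1/\epsilon)$, this is at most $c_0\epsilon\sqrt t$. The cost is then $\tilde O(1/\epsilon)$. Choosing the cheaper of the two summaries proves Theorem 2. ∎

## E Proof of Theorem 3

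For $t\le t_0$, apply Fact 2 directly to $F_t$ on the ball of radius $R_0+\iota$. Afterwards use the blocks (1). Fix a block that starts at $\tau$. Let $K$ be the ball of radius $R=C_1(\iota+G)/\sqrt\tau$ around $X_{\tau-1}$. The Lipschitz case of (4) does not use smoothness. It shows that $K$ covers every round of the block if $X_{\tau-1}$ is typical, which we now assume.

**Control variates.** Run the algorithm of Fact 3 on $F_\tau$ over $K$. By (3), it visits $\tilde O(1)$ points $y_i$, at a total cost of $\tilde O(\tau)$ queries. Let $z$ be the best of them, and put
$$\underline F(x)=\max_i\big\{F_\tau(y_i)+\langle\nabla F_\tau(y_i),x-y_i\rangle\big\}.$$
The function $\underline F$ is convex, obeys the same Lipschitz bound, and is consistent with every answer the algorithm received. The run is therefore also a valid run on $\underline F$. Hence $\min_K\underline F\ge F_\tau(z)-1$.

By the minimax theorem, some convex combination of the affine pieces, with weights $\alpha_i$, is at least $F_\tau(z)-1$ on all of $K$. Finding the weights needs no queries. They form an accuracy certificate, similar to those of Nemirovski et al. (2010). For $0\le s\le\tau$, define
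$$\psi_s(x)=f_s(x)-\sum_i\alpha_i\big(f_s(y_i)+\langle\nabla f_s(y_i),x-y_i\rangle\big).$$
Then, on $K$,
$$\psi_s\ge0,\qquad\sum_{s=0}^\tau\psi_s(x)\le F_\tau(x)-F_\tau(z)+1. \tag{5}$$
Set $v_s=\sum_i\alpha_i\nabla f_s(y_i)$ for $1\le s\le\tau$, set $v_s=0$ for $s>\tau$, and let $g=\sum_sv_s$.

**Residuals.** Fix a round $t$ in the block, so $t-\tau\le\sqrt\tau$. Since $\|v_s\|\le G$, we have $|\phi_s|\le4GR$ on $K$. For $s\le\tau$ we have $\phi_s(x)=\psi_s(x)-\psi_s(z)$. Each later loss varies by at most $2GR$ on $K$. By (5),
$$\begin{aligned}\sum_{s=1}^t|\phi_s(x)|&\le F_\tau(x)-F_\tau(z)+2+2GR\sqrt\tau\\&\le F_t(x)-\min F_t+2+4GR\sqrt\tau .\end{aligned}$$
By part 2 of Lemma 1, outside a set of $\pi_t$-mass $e^{-\iota}$ this is at most
$$A=2(d+\iota)+2+4GR\sqrt\tau=\tilde O(1).$$
At such points, $\sum_s\phi_s^2\le4GRA$. Lemma 3 therefore applies with $\lambda=64GRA=\tilde O(t^{-1/2})$.

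**Total cost.** Each call costs $\tilde O(\sqrt t)$. There are $O(\sqrt T)$ blocks, each with setup cost $\tilde O(T)$. The total is $\tilde O(T^{3/2})$. Accuracy follows from the accounting in Appendix D, with Lemma 3 in place of Lemma 2. ∎

## F Proof of Theorem 4

**Construction.** For a small constant $c_1>0$, put
$$J=\big\lfloor c_1\min\{1/\epsilon,T^{1/3}\}\big\rfloor,\qquad\ell=\lfloor T/(3J)\rfloor,\qquad n=J\ell,\qquad r=1/J .$$
We choose $\epsilon_0,T_0$ so that $J\ge1$. Then $T/6\le n\le T/3$.

Fix a smooth function $\beta$ supported in $(-1/2,1/2)$, with $|\beta''|\le1/2$ and $\beta(u)=\beta_0u$ on $[-1/4,1/4]$, for some constant $\beta_0\in(0,1/8]$. Let $H(x)=x^2/2$ on $[-3,3]$, extended linearly with continuous derivative. Let $x_j=jr$, and let $\xi_{sj}$ be independent uniform signs. Take $f_0=0$ and
$$f_s(x)=H(x)-\sum_{j=1}^J\xi_{sj}\,r^2\beta\big((x-x_j)/r\big),\qquad 1\le s\le n .$$
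Then come $J$ phases. Each has $\ell$ rounds with loss $-x$, followed by a *window* of $\ell$ rounds with loss $0$. All remaining losses are $0$.

The bumps have disjoint supports inside $(0,3/2)$. So the answer to any query depends on at most one sign, whose index is determined by the query.

**The assumptions hold.** Every loss is convex, $3$-Lipschitz and $3/2$-smooth. Put $n_t=\min\{t,n\}\ge t/6$. On $(-3,3)$ we have $n_t/2\le F_t''\le3n_t/2$. Also $F_t'(0)\le0\le F_t'(2)$, so the minimizer $x^*$ lies in $[0,2]$. Consequently,
$$\tfrac14n_t\min\{u^2,|u|\}\le F_t(x^*+u)-F_t(x^*)\le\tfrac34n_tu^2 .$$
Integrating gives $\mathbb E_{\pi_t}(X-x^*)^2\le C/t$. After rescaling by a constant, Assumption 1 holds and $L,G,R_0$ are absolute constants. We continue in the original scale.

**The outputs estimate a sum of signs.** Put $S_j=\sum_s\xi_{sj}$ and $\theta_j=\beta_0rS_j/\sqrt n$. Use the coordinate $y=\sqrt n(x-x_j)$, and let $a=r\sqrt n/8$, so that $|\theta_j|\le a$. In window $j$, the potential equals $(y-\theta_j)^2/2$ plus a constant on $|y|\le2a$.

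Drop that constant. By convexity, the unnormalized mass outside $[\theta_j-a,\theta_j+a]$ is at most $2e^{-a^2/2}/a$. The same is true for the Gaussian. For small $c_1$ we have $a^2\ge T^{1/3}/64$. So, with $\Phi$ the standard normal distribution function and $T$ large,
$$|\pi_t(x>x_j)-\Phi(\theta_j)|\le\ell^{-1/2}\qquad\text{throughout window }j.$$

Let $\hat p_j$ be the fraction of outputs in window $j$ that exceed $x_j$. Fix the signs. The variables $\mathbf 1\{X_t>x_j\}-\Pr(X_t>x_j\mid X_{<t})$ are martingale differences with variance at most $1/4$. Together with Definition 1, this gives
$$\mathbb E|\hat p_j-\Phi(\theta_j)|\le\epsilon+2\ell^{-1/2}\le\Big(c_1+2\sqrt{6c_1^3}\Big)r .$$
Now average over the signs, and define
$$A_j=\big\{|\hat p_j-\Phi(\theta_j)|\le\beta_0r/50\ \text{ and }\ |\theta_j|\le1\big\}.$$
Since $\mathbb E\theta_j^2\le1/64$, Markov's inequality gives $\Pr(A_j)\ge3/4$ for small $c_1$.

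**Estimation needs many queries.** Reveal to the sampler every sign that its queries touch. Let $q_j$ be the number of signs $\xi_{1j},\dots,\xi_{nj}$ revealed during the whole run. Condition on the sampler's randomness and all revealed signs. Then $\hat p_j$ is fixed, and the other signs are independent and uniform.

Since $\Phi'\ge1/5$ on $[-1,1]$, the event $A_j$ confines $S_j$ to a fixed interval of length at most $\sqrt n/5$. A sum of $m$ signs takes values spaced by $2$, each with probability at most $m^{-1/2}$. So if $q_j\le n/2$, the conditional probability of $A_j$ is at most
$$(\sqrt n/10+1)\sqrt{2/n}\le1/4 .$$
It follows that $\Pr(q_j>n/2)\ge1/2$. The expected number of queries is at least $\sum_j\mathbb Eq_j\ge Jn/4\ge JT/24$. Some fixed choice of signs attains this bound. ∎

## G Proof of Theorem 5

Let $n=\lfloor T/2\rfloor$ and fix an integer $1\le m\le n$. We construct sequences with cost $\Omega(m)$, and then choose $m$ and a scale.

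**Caps.** Let $\omega$ be the uniform probability measure on the unit sphere $\mathbb S$. For $x\ne0$, define
$$C_\pm(x)=\big\{u\in\mathbb S:|\langle u,x\rangle|\ge(\tfrac12\pm\tfrac4d)\|x\|\big\},$$
and let $C_\pm(0)=\emptyset$. Write $\omega_\pm$ for the measures of these sets when $x\ne0$. Concentration on the sphere gives
$$\omega_+\le\omega_-\le2e^{-d(1/2-4/d)^2/2}\le T^{-2}.$$
The density of a coordinate of $u$ is proportional to $(1-v^2)^{(d-3)/2}$. Its logarithm is $d$-Lipschitz on $[\frac12-\frac4d,\frac12+\frac5d]$. Comparing the first $8/d$ of this interval with the last $1/d$ gives $\omega_-\le A\omega_+$, where $A=1+8e^9$.

**Construction.** Let $\mathcal U$ be a Poisson process on $[m]\times\mathbb S$ whose intensity $\rho$ equals $\omega/(4m\omega_-)$ on each copy of $\mathbb S$. For $i\in[m]$, put
$$\bar h_i(x)=\max\Big\{0,\ d(\|x\|-1),\ \max_{(i,u)\in\mathcal U}|\langle u,x\rangle|-\tfrac12\Big\},\qquad h_i(x)=\mathbb E_Z\,\bar h_i(x+Z/d),$$
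where $Z$ is uniform in the unit ball. The function $h_i$ is convex, even and $d$-Lipschitz. It satisfies $h_i\ge\bar h_i$ and $h_i(0)=0$. It is $d^3$-smooth, because $\nabla h_i(x)=d^2\int\bar h_i(x+u/d)\,u\,\omega(du)$.

Let $\gamma=8d^2m/n$. The losses $f_1,\dots,f_n$ cycle through $\gamma h_1,\dots,\gamma h_m$. The prior and all later losses are zero. Write $F=F_n$ and $\pi=\pi_n$, which is the target in rounds $n+1,\dots,2n$.

**A query sees only one pair of caps.** A point $(i,u)$ affects $\bar h_i(y)$ only if $|\langle u,y\rangle|-\frac12>\max\{0,d(\|y\|-1)\}$. This forces $\|y\|\le1+1/d$. If also $\|x-y\|\le2/d$, then $\|x\|\le1+3/d$ and $|\langle u,x\rangle|>\frac12-\frac2d$, so $u\in C_-(x)$.

Thus, near $x$, the function $h_i$ depends only on the points of $\mathcal U$ in $\{i\}\times C_-(x)$. This region has intensity at most $1/(4m)$.

**Outputs must avoid the smaller caps.** Call $x$ *blocked* if $\|x\|\ge1-4/d$ and $\mathcal U$ has a point $(i,u)$ with $u\in C_+(x)$. In that case $|\langle u,x\rangle|\ge\frac12+\frac1d$, so $h_i(x)\ge1/d$. Each $h_i$ occurs at least $n/(2m)$ times, so $F(x)\ge4d$. Since $\min F=0$, part 2 of Lemma 1 and accuracy give
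$$\Pr(X_t\text{ is blocked})\le e^{-d}+\epsilon,\qquad n<t\le2n. \tag{6}$$

**Outputs have mostly disjoint caps.** Let $\mathcal E$ be the event $|\mathcal U|\le1/(2\omega_-)$. Since $|\mathcal U|$ is Poisson with mean $1/(4\omega_-)$, Chebyshev's inequality gives $\Pr(\mathcal E)\ge1-4/T^2$.

Let $F^0$ and $\pi^0$ be the rotation-invariant potential and target obtained when $\mathcal U$ is empty. We have $F\ge F^0$ everywhere. On $\mathcal E$, equality holds along at least half of all directions, and hence $\pi\le2\pi^0$. Since $F^0$ vanishes on the ball of radius $1-1/d$, on $\mathcal E$ we get
$$\pi(\|x\|<1-4/d)\le\frac{2(1-4/d)^d}{(1-1/d)^d}\le6e^{-4}<\frac19 .$$
By rotation invariance, on $\mathcal E$ we also have $\mathbb E_\pi\,\omega(C_+(X)\cap Y)\le2\omega_+\omega(Y)$ for each fixed $Y\subseteq\mathbb S$.

For $n<t\le2n$, let $Y_t=\bigcup_{n<s<t}C_+(X_s)$, so that $\omega(Y_t)\le1/T$. Put $N_t=C_+(X_t)\setminus Y_t$ if $\|X_t\|\ge1-4/d$, and $N_t=\emptyset$ otherwise. The sets $N_t$ are disjoint, and $\omega(N_t)/\omega_+\in[0,1]$. Applying Definition 1 to each realization in $\mathcal E$ gives
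$$\frac{\mathbb E\,\omega(N_t)}{\omega_+}\ge\Big(1-\frac4{T^2}\Big)\Big(\frac89-\frac2T-\epsilon\Big)\ge\frac34. \tag{7}$$

**Counting queries.** Let $Q$ be the total number of queries. We may assume $\mathbb EQ<\infty$. When the sampler queries a copy of $h_i$ at $x$, reveal all points of $\mathcal U$ in $\{i\}\times C_-(x)$. Let $\mathcal R$ be the union of the revealed regions, so $\rho(\mathcal R)\le Q/(4m)$. Define
$$\rho_t=\rho\big(([m]\times N_t)\setminus\mathcal R\big)\le1/4 .$$
By disjointness and (7),
$$\sum_{t=n+1}^{2n}\mathbb E\rho_t\ge\frac{3n}{16A}-\frac{\mathbb EQ}{4m}.$$

Condition on the sampler's randomness and everything revealed. This fixes all outputs. Each queried region is determined by the earlier answers. By induction on the queries, $\mathcal U$ outside $\mathcal R$ is therefore still Poisson with intensity $\rho$. So $X_t$ is blocked with conditional probability at least $1-e^{-\rho_t}\ge\rho_t/2$. Combining this with (6),
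$$2n(e^{-d}+\epsilon)\ge\frac{3n}{16A}-\frac{\mathbb EQ}{4m}.$$
Choose $\epsilon_0$ and $T_0$ so that $e^{-d}+\epsilon\le1/(32A)$. Then $\mathbb EQ\ge nm/(2A)$, and some realization of $\mathcal U$ has cost $\Omega(m)$.

**Choice of scale.** Replace each $f_s(x)$ by $f_s(x/w)$. This does not change the query bound. The losses are now $G'$-Lipschitz with $G'=8d^3m/(nw)$, and they are $(8d^5m/(nw^2))$-smooth. They are even, so all means are zero.

With $n_t=\min\{t,n\}\ge t/3$, convexity gives $\langle x,\nabla F_t(x)\rangle\ge F_t(x)\ge n_tG'(\|x\|-w)$. Integration by parts gives $\mathbb E_{\pi_t}[\|X\|\langle X,\nabla F_t(X)\rangle]=(d+1)\mathbb E_{\pi_t}\|X\|$. For every realization of $\mathcal U$, these two facts imply
$$\big(\mathbb E_{\pi_t}\|X\|^2\big)^{1/2}\le w+\frac{d+1}{n_tG'}. \tag{8}$$

For part 1, take $m=\lceil\sqrt T\rceil$ and $w=1/(2\sqrt T)$. Then $32d^3\le G'\le96d^3$, and the right side of (8) is at most $t^{-1/2}$. Assumptions 1, 3 and 4 hold, and the cost is $\Omega(\sqrt T)$.

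For part 2, take $m=n$ and $w=1$. The losses are $8d^3$-Lipschitz and $8d^5$-smooth, and the right side of (8) is at most $2$. The cost is $\Omega(T)$. ∎
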